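# On the Sample Complexity of Unknown Monotone Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated data are recorded only when they fall in a survival set, and existing methods for discrete product distributions need to query this set. We study the case where nothing is known about the set except that it is monotone. We consider two tasks: recovering the untruncated distribution, and estimating the mass of the set, which includes counting from uniform samples. For $n$ bits of constant bias, survival probability at least $\alpha$ and relative error $\varepsilon$, we show that the logarithm of the sample complexity of both tasks is $n^{1/3}\log^{2/3}(1/(\alpha\varepsilon))$, up to a factor $O(\log^{2/3}n)$. Both tasks are therefore superpolynomially hard, yet much easier than learning the set. For polynomially sparse bits and $\alpha\ge\varepsilon$, we determine the exponent up to a constant factor. Our estimators combine an exponential tilt with low-degree test functions, and run in time polynomial in the sample size.

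## 1. Introduction

Truncated statistics concerns inference about a distribution $P$ when observations outside a set $S$ are lost without trace. The data then follow $Q=P(\cdot\mid S)$, and the survival mass $Z=P(S)$ is not observed. When membership in $S$ can be queried, efficient estimators exist for Gaussians (Daskalakis et al., 2018) and, under further conditions on $S$, for Boolean product distributions (Fotakis et al., 2020; Chauhan and Panageas, 2026).

Often the set is not available. For an arbitrary unknown set, estimation is impossible (Daskalakis et al., 2018), so some structure must be assumed. On a discrete domain, a basic assumption is *monotonicity*: removing items from a feasible configuration keeps it feasible. Budget, capacity and conflict constraints all have this property.

Loss networks give an example (Kelly, 1991). The stationary numbers of active calls follow a product distribution conditioned on a monotone set of admissible states. An observer of this traffic may want to know the underlying demand without knowing the admission rules. Counting gives another: if $P$ is uniform, then estimating $Z$ means counting the satisfying assignments of an unknown monotone function from random satisfying assignments.

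Work on unknown truncation has concentrated on continuous models. Kontonis et al. (2019) treat Gaussians and sets of bounded VC dimension or surface area, and Liu et al. (2026) obtain optimal sample complexity for halfspaces. Lee et al. (2024) ask whether estimation is possible beyond Gaussians, and answer this for a class of log-concave exponential families. On the Boolean cube, De et al. (2015) learn halfspaces and DNFs from satisfying assignments when $P$ is uniform.

For general monotone sets, the closest results leave a wide gap. With $P$ uniform, truncation can be *detected* from $\widetilde O(n/\varepsilon^2)$ samples (Rubinfeld and Servedio, 2009); see De et al. (2023) for a Gaussian analogue. *Learning* the set takes $2^{\Omega(\sqrt n)}$ samples (Blum et al., 1998). The best bound we know for estimating $Z$ is $n^{O(\sqrt n/(\alpha\varepsilon))}$ when $Z\ge\alpha$, which follows from Parseval's identity and the Fourier concentration theorem of Bshouty and Tamon (1996). The support-size estimator of Rubinfeld and Vasilyan (2020) covers more general monotone distributions, but uses $2^{n-\Theta(\sqrt n)}$ samples. To our knowledge, it was open whether estimation is as easy as detection or as hard as learning.

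We show that it lies strictly between the two. Table 1 summarizes the results.

1. In Section 3, we prove lower bounds for estimating $Z$ and for estimating $P$. The second holds even when only one coordinate of $P$ is unknown.
2. In Section 4, we give estimators that nearly match these bounds. They apply to product distributions on any finite ordered alphabet, and their exponent is governed by the variance of $\sum_iX_i$.

| Setting | Fourier concentration | Upper bound (Theorems 2, 3) | Lower bound (Theorem 1) |
|---|---|---|---|
| $p=1/2$ | $\sqrt n\log n/(\alpha\varepsilon)$ | $n^{1/3}(\ell\log n)^{2/3}$ | $n^{1/3}\ell^{2/3}$ |
| $p=n^{-a}$, $\alpha\ge\varepsilon$ | $\sqrt m\log n/(\alpha\varepsilon)$ | $m^{1/3}(\ell\log n)^{2/3}$ | $m^{1/3}(\ell\log n)^{2/3}$ |

*Table 1: Logarithm of the sample size, up to constants, for $n$ bits of mean $p$. Here $m=np$ and $\ell=\log(1/(\alpha\varepsilon))$. The second column concerns $Z$. Corollary 1 gives the ranges of validity.*

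## 2. Background

We first fix notation. Let $\mathcal X=\{0,\dots,k\}^n$, ordered coordinatewise, and let $|x|=\sum_ix_i$. We write $x_A$ for the coordinates in $A$ and $x_{-i}$ for all coordinates but the $i$-th. When $k=1$, we identify $x$ with a subset of $[n]$. Throughout, $P=\bigotimes_iP_i$ has full support, and $P_p$ denotes the law of $n$ independent bits of mean $p$. The letters $c,C$ denote positive absolute constants.

### 2.1 Monotone Truncation

A set $S\subseteq\mathcal X$ is *monotone* if $x\in S$ and $y\le x$ imply $y\in S$. Upward-closed sets reduce to this case by reversing the alphabet. We observe independent samples from $Q=P(\cdot\mid S)$ for an unknown monotone $S$. We are given $\alpha,\varepsilon\in(0,1)$ and a bound $V\ge\operatorname{Var}_P|X|$. The choice $V=nk^2/4$ is always valid.

**Definition 1 (Mass problem).** The distribution $P$ is known, and $Z=P(S)\ge\alpha$. The task is to output $\widehat Z$ such that $|\widehat Z/Z-1|\le\varepsilon$ with probability at least $2/3$.

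**Definition 2 (Marginal problem).** The distribution $P$ is unknown. For all $i,v$, it satisfies $P(S\mid X_i=k)\ge\alpha$ and $P_i(v)\ge\beta$, where $\beta$ is known. The task is to output $\widehat P$ such that $\max_{i,v}|\widehat P_i(v)/P_i(v)-1|\le\varepsilon$ with probability at least $2/3$.

The condition on $S$ in Definition 2 implies $Z\ge\alpha$. A condition on each coordinate is needed: if $S$ forbids $x_i=k$, then $P_i(k)$ is not identifiable.

### 2.2 Stein Identities under Truncation

Fix $i$ and $v$. Let $\theta=P_i(v)/P_i(0)$, and let $S_v=\{x_{-i}:x\in S,\ x_i=v\}$. These sections are monotone and shrink as $v$ grows. For any function $G$,

$$
\mathbb E_Q\big[G(X_{-i})\big(\theta\,\mathbb 1\{X_i=0\}-\mathbb 1\{X_i=v\}\big)\big]
=\frac{P_i(v)}{Z}\,\mathbb E_P\big[G(X_{-i})\,\mathbb 1\{X_{-i}\in S_0\setminus S_v\}\big].\tag{1}
$$

Without truncation the right side vanishes, and (1) is a discrete Stein identity that determines $\theta$. With truncation, the right side is a boundary term. It is nonnegative when $G\ge0$, and zero when $G$ is supported on $S_v$.

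The test function $G$ can be multiplied by any weight. This freedom has been used to remove boundary terms on known domains (Hyvärinen, 2007) and, under the name *tilting*, to bound Stein kernels (Barp et al., 2019; Liu and Briol, 2025). Our difficulty is that the domain is unknown and too expensive to learn.

## 3. The Hardness of Unknown Monotone Truncation

Our first result applies to all estimators, regardless of their running time. It is proved in Appendix A.1.

**Theorem 1.** Let $p\le1/2$, $m=np\ge C\log(1/p)$, $\alpha\le1/2$ and $\varepsilon\le10^{-3}$. Define

$$
K_-=\min\Big\{m,\ m^{1/3}\Big(\log\frac1\alpha+\log\frac1\varepsilon\,\log\frac1p\Big)^{2/3}\Big\}.
$$

1. (Mass) The mass problem for $P_p$ requires $\exp(cK_-)$ samples.
2. (Marginals) The marginal problem on $n+1$ bits requires $\exp(cK_-)$ samples, even if $n$ bits are known to have mean $p$ and the remaining mean lies in $[1/3,1/2]$.

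The intuition is as follows. A sample of size $e^K$ only contains points whose weight is within a relative distance of about $\sqrt{K/m}$ from $m$. On such a sample, random constraints on $K/\log(1/p)$ variables act like independent coin flips. Across the observed weights, their rejection rate changes by a factor $\exp(O(K^{3/2}/(\sqrt m\log(1/p))))$. While this factor is well below $1/\varepsilon$, the constraints can hide an additional constant rejection rate of order $\varepsilon$. This changes $Z$ without visibly changing the data.

**Remark 1 (Tolerant testing).** Since $d_{\mathrm{TV}}(P,Q)=1-Z$, the mass problem measures how far the data are from the model. For uniform $P$, even distinguishing $Z\ge0.9$ from $0.01\le Z\le0.1$ requires $\exp(\Omega(n^{1/3}))$ samples; see Appendix A.1.3. Distinguishing $Z=1$ from $Z\le0.9$ takes only $\widetilde O(n)$ samples (Rubinfeld and Servedio, 2009).

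**Remark 2 (Related constructions).** Our random sets are variants of the random formulas of Talagrand (1996), with weight thresholds added. Eldan (2011) used a Poisson process of random cuts to hide the volume of a convex body from uniform samples, and we follow the same principle.

## 4. Tilted Estimators for Monotone Truncation

For $\eta>0$, define the tilted product distribution $P^\eta(x)\propto e^{-\eta|x|}P(x)$ and the weight $W=P^\eta/P$. Given a coupling $(X,Y)$ of $P$ and $P^\eta$ with independent coordinate pairs, let

$$
\kappa_i(a,b)=\frac{\Pr(X_i=a,Y_i=b)}{P_i(a)P_i^\eta(b)}-1,\qquad
h_L(x,y)=\sum_{|A|\le L}\prod_{i\in A}\kappa_i(x_i,y_i),
$$

$$
Tf(y)=\mathbb E[f(X)\mid Y=y],\qquad T_Lf(y)=\mathbb E_{X\sim P}[f(X)h_L(X,y)].
$$

The next lemma shows that, after tilting, every monotone set supports a function that is very close to having low degree. Its proof is in Appendix A.2.

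**Lemma 1.** For $0<\eta\le1/k$, there is an explicit such coupling with $Y\le X$ and the following properties.

- (a) If $f$ vanishes outside a monotone set, then so does $Tf$.
- (b) $\|Tf-T_Lf\|_{L^2(P^\eta)}\le e^{-\eta L/2}\|f\|_{L^2(P)}$.
- (c) $\mathbb E_PW^2\le\exp(8\eta^2V)$.

For bits, $T$ is the directed noise operator, whose spectrum and support property are known from work on noise sensitivity and sharp thresholds (Ahlberg et al., 2014; Lifshitz, 2020). Estimating low-degree projections from samples goes back to Linial et al. (1993).

Both estimators use the parameters

$$
\delta=\frac{\varepsilon}{14},\quad H=\log\frac1{\alpha\delta}\,\log(7nk),\quad
\eta=\min\Big\{\frac1k,\Big(\frac HV\Big)^{1/3}\Big\},\quad
L=\Big\lceil\frac2\eta\log\frac1{\alpha\delta}\Big\rceil,\quad D=(7nk)^L.
$$

Writing $K_+=V^{1/3}H^{2/3}+kH$, these satisfy

$$
e^{-\eta L/2}\le\alpha\delta,\qquad \log D\le3H/\eta\le3K_+,\qquad \eta^2V\le K_+.\tag{2}
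$$

### 4.1 Estimating the Marginals

By (1), every $G\ge0$ gives a lower bound on $\theta$. Algorithm 1 takes the best such bound over tilted squares of low-degree functions.

> **Algorithm 1 (Tilted Stein estimator).** For each $i\in[n]$:
>
> 1. Let $\Phi(x)$ be the vector of indicators $\mathbb 1\{x_A=a\}$, over all $A\subseteq[n]\setminus\{i\}$ with $|A|\le L$ and all $a\in\{0,\dots,k\}^A$. Its dimension is at most $D$.
> 2. With $w(x)=e^{-\eta|x_{-i}|}$, compute the sample means $\widehat t$ of $w(X)$ and $\widehat M_v$ of $w(X)\mathbb 1\{X_i=v\}\Phi(X)\Phi(X)^\top$.
> 3. Set $\tau=\delta\alpha^2\beta/(3\cdot4^LD)$ and $\widehat\theta_0=1$. For $v\ge1$, compute the generalized eigenvalue
> $$\widehat\theta_v=\max_{q\ne0}\frac{q^\top\widehat M_vq}{q^\top(\widehat M_0+\tau\widehat t\,I)q}.$$
> 4. Output $\widehat P_i(v)=\widehat\theta_v/\sum_{v'}\widehat\theta_{v'}$.

**Theorem 2.** With $N=\lceil\beta^{-4}\exp(CK_+)\rceil$ samples, Algorithm 1 solves the marginal problem with probability at least $0.99$, in time polynomial in $N$.

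The same holds if $Q\propto sP$ for an unknown nonincreasing function $s:\mathcal X\to[0,1]$, provided that $S=\{s=1\}$ satisfies the condition in Definition 2.

The proof is in Appendix A.3. Replacing $\varepsilon$ by $\varepsilon/n$ gives $d_{\mathrm{TV}}(\widehat P,P)\le\varepsilon$.

**Remark 3 (Random selection).** The second statement allows each point to be recorded with an unknown probability. Estimating a model where selection is certain is known as identification at infinity (Chamberlain, 1986), and extremal ratios also appear in mixture proportion estimation (Blanchard et al., 2010). Theorem 2 bounds the cost of exploiting such a region in high dimension when its location is unknown.

### 4.2 Estimating the Mass

If $X\in S$ and $Y\le X$, then $Y\in S$. The density $F=\mathbb 1_S/Z$ of $Q$ with respect to $P$ therefore satisfies $\mathbb E[F(X)F(Y)]=1/Z$ under the coupling. Replacing $T$ by $T_L$ turns this identity into an estimator with a tilted kernel. For independent samples $X^{(j)},Y^{(j)}\sim Q$, define

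$$
U=\frac1N\sum_{j=1}^Nh_L\big(X^{(j)},Y^{(j)}\big)\,W\big(Y^{(j)}\big),\qquad\widehat Z=1/U.
$$

Since $h_L$ is a sum of elementary symmetric polynomials, each term costs $O(nL)$ arithmetic operations. The following result is proved in Appendix A.4.

**Theorem 3.** With $N=\lceil\exp(CK_+)\rceil$ pairs, $\widehat Z$ solves the mass problem with probability at least $0.99$. This remains true if $h_L$ and $W$ are built from any product distribution $P'$ with $(1+\delta)^{-1}\le P/P'\le1+\delta$.

Under the conditions of Definition 2, Theorem 2 at accuracy $\varepsilon/(30n)$ supplies such a $P'$ from a separate sample. The mass can then be estimated when $P$ and $S$ are both unknown.

### 4.3 Optimality of the Tilt

A stronger tilt lowers the required degree but makes the weights more variable. The two costs in the exponent are $H/\eta$ and $\eta^2V$, and our choice of $\eta$ balances them. Comparison with Theorem 1 shows that this trade-off is essentially optimal.

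**Corollary 1.** Let $n$ be large, $m=np$, $\alpha\le1/2$, $\varepsilon\le10^{-3}$ and $\ell=\log(1/(\alpha\varepsilon))\le m/\log n$. Let $N^*$ be the minimax sample complexity of either the mass problem for $P_p$, or the marginal problem on $n+1$ bits with $V=m+1$ and $\beta=p/2$.

1. If $p=1/2$, then $c\,n^{1/3}\ell^{2/3}\le\log N^*\le C\,n^{1/3}(\ell\log n)^{2/3}$.
2. If $p=n^{-a}$ for a fixed $a\in(0,1)$, and $\alpha\ge\varepsilon$, then $\log N^*=\Theta_a\big(m^{1/3}(\ell\log n)^{2/3}\big)$.

Indeed, in this range $H=\Theta(\ell\log n)=O(m)$. Hence $K_++\log(1/\beta)=O(m^{1/3}H^{2/3})$, and $K_-$ has the order of the second term in its definition.

## 5. Conclusion and Discussion

We characterized the cost of estimation and counting under unknown monotone truncation. The exponent grows as the cube root of the dimension, against the square root for learning the set, and it depends only polylogarithmically on the accuracy and the survival mass. Two questions remain.

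Firstly, a factor of up to $\log^{2/3}n$ separates our exponents for dense bits, and for sparse bits when $\alpha$ is much smaller than $\varepsilon$. In the upper bound, it comes from using all functions of degree $L$. We do not know whether a smaller family suffices.

Secondly, Lemma 1 relies on independence. The boundary term in (1) keeps its sign for any Markov random field, with $\theta$ replaced by the conditional odds. A version of Lemma 1 for such models would therefore be a route to estimating them under unknown monotone constraints.

## Appendix A. Proofs of Theoretical Results

### A.1 Proof of Theorem 1 and Related Preliminary Results

*Overview of proof.* We construct two random monotone sets that act like independent acceptance with probabilities $\varphi_0(x)$ and $\varphi_1(x)$. These functions are proportional, so the accepted samples look alike while the masses differ. Lemma 2 makes this reduction precise, and Lemma 3 provides the sets.

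Let $\varphi:\mathcal X\to[0,1]$. We say that a random nonempty set $B$ *$\xi$-imitates* $\varphi$ under $P$ if the following holds for every $M\ge1$. For $X^{(1)},\dots,X^{(M)}\sim P$, independent of each other and of $B$, the law of $(X^{(j)},\mathbb 1\{X^{(j)}\in B\})_{j\le M}$ is within total variation $M^2\xi$ of the *ideal model*. In that model the labels are conditionally independent $\mathrm{Bernoulli}(\varphi(X^{(j)}))$ variables.

**Lemma 2.** Suppose that $B$ $\xi$-imitates $\varphi$, and let $z=\mathbb E_P\varphi>0$.

- (a) $\mathbb E(P(B)-z)^2\le6\xi$.
- (b) Draw $B$, and then $N$ samples from $P(\cdot\mid B)$. The law of the samples is within total variation $(101N/z)^2\xi+0.01$ of $(\varphi P/z)^{\otimes N}$.

For the next lemma, let $p\le1/2$ and $\log(1/p)\le K\le m/48$. Define

$$
r=\sqrt{3Km}\le\frac m4,\qquad d=\Big\lceil\frac K{\log(1/p)}\Big\rceil\le\frac{2K}{\log(1/p)}\le\frac m{16},\qquad\sigma=\frac{3K}m\le\frac1{16}.
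$$

Let $j_0=\lceil m-r\rceil$, $j_1=\lfloor m+r\rfloor$ and $\mathcal W=\{x:j_0\le|x|\le j_1\}$. Chernoff's inequality gives $P_p(\mathcal W^c)\le2e^{-K}$.

**Lemma 3.** Let $\Lambda:\{j_0,\dots,j_1\}\to[0,1]$. In each case below, some random monotone set $2e^{-K}$-imitates $\varphi$ under $P_p$.

- (a) $\Lambda(j)/\binom jd$ is nondecreasing, and $\varphi(x)=e^{-\Lambda(|x|)}\mathbb 1_{\mathcal W}(x)$.
- (b) $\Lambda(j)(1-\sigma)^{-j}$ is nonincreasing, and $\varphi(x)=(1-e^{-\Lambda(|x|)})\mathbb 1_{\mathcal W}(x)$.

#### A.1.1 Proof of Lemma 2

Taking $M=1$ and $M=2$ gives $\mathbb EP(B)\ge z-\xi$ and $\mathbb EP(B)^2\le z^2+4\xi$. Expanding the square proves (a).

For (b), take the first $N$ accepted points in an infinite sequence of draws from $P$. Given $B$, they are independent samples from $P(\cdot\mid B)$. In the ideal model, they are independent samples from $\varphi P/z$, and the expected number of draws needed is $N/z$. By Markov's inequality, $M=\lceil100N/z\rceil$ draws suffice in the ideal model with probability at least $0.99$. The first $M$ labelled draws of the two models can be coupled to agree except with probability $M^2\xi$. ∎

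#### A.1.2 Proof of Lemma 3

Both constructions use a Poisson process $\Pi$ of pairs $(J,t)$, where $J\subseteq[n]$ and $t\in\{j_0,\dots,j_1\}$. Its intensity $\nu$ is the product of a probability law for $J$ and a finite measure for $t$. The set $B$ contains every $x$ with $|x|<j_0$ and no $x$ with $|x|>j_1$.

*Case (a).* Let $J$ be a uniform $d$-subset. Give $\{t\le j\}$ the mass $\Lambda(j)\binom nd/\binom jd$, which is possible because this quantity is nonnegative and nondecreasing. For $x\in\mathcal W$, let

$$E_x=\{(J,t):J\subseteq x,\ t\le|x|\},$$

and put $x$ in $B$ if and only if $\Pi(E_x)=0$. The set $E_x$ grows with $x$, so $B$ is monotone. We have $\nu(E_x)=\Lambda(|x|)$. A fixed $J$ lies in $Y\sim P_p$ with probability $p^d\le e^{-K}$. Hence, for $x\in\mathcal W$,

$$
\mathbb E_Y\big[\nu(E_x\cap E_Y)\,\mathbb 1_{\mathcal W}(Y)\big]\le e^{-K}.\tag{3}
$$

*Case (b).* Let $J$ contain each coordinate independently with probability $\sigma$. Give $\{t\ge j\}$ the mass $\Lambda(j)(1-\sigma)^{-j}$. For $x\in\mathcal W$, let

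$$E_x=\{(J,t):J\cap x=\emptyset,\ t\ge|x|\},$$

and put $x$ in $B$ if and only if $\Pi(E_x)\ge1$. The set $E_x$ shrinks as $x$ grows, so $B$ is monotone. Again $\nu(E_x)=\Lambda(|x|)$, and $\nu(E_x\cap E_y)\le\Lambda(|x|)(1-\sigma)^{|y\setminus x|}$. Since $|x|\le5n/8$,

$$\mathbb E_Y(1-\sigma)^{|Y\setminus x|}=(1-p\sigma)^{n-|x|}\le e^{-3\sigma m/8}\le e^{-K},$$

so (3) holds here too.

*Independence.* Fix $x^{(1)},\dots,x^{(M)}\in\mathcal W$. Write $E_j=E_{x^{(j)}}$ and $E_j'=E_j\setminus\bigcup_{l\ne j}E_l$. The counts $\Pi(E_j')$ are independent. Adding to each an independent Poisson variable of mean $\nu(E_j\setminus E_j')$ gives independent Poisson counts of means $\Lambda(|x^{(j)}|)$, and these generate the ideal labels.

The true count vector and this ideal vector each differ from $(\Pi(E_j'))_j$ with probability at most $\sum_{j\ne l}\nu(E_j\cap E_l)$. Now average over the points using (3), and add the probability that some point lies outside $\mathcal W$. The total variation distance is at most $2M(M-1)e^{-K}+2Me^{-K}=2M^2e^{-K}$. ∎

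#### A.1.3 Proof of Theorem 1

Set

$$
\Delta=\min\Big\{\max\Big(\log\frac1\alpha,\ \log\frac1\varepsilon\log\frac1p\Big),\ 10^{-9}m\Big\},\qquad K=\frac{m^{1/3}\Delta^{2/3}}{16}.
$$

For $C$ large enough, $\Delta\ge\log(1000)\log(1/p)>\log100$. It follows that $60\Delta\le K\le m/48$ and $K\ge\log(1/p)$. Also $K\ge cK_-$ and $K^{3/2}/\sqrt m=\Delta/64$.

Increasing $\alpha$ or $\varepsilon$ only makes the problems easier. We can therefore reduce to one of two cases, according to which term attains the maximum.

*Case A: $\log(1/\varepsilon)\log(1/p)=\Delta$ and $\varepsilon\le10^{-3}$.* Let $R(j)=\binom jd/\binom{j_0}d$. Since $j_0-d\ge m/2$, for $j_0\le j\le j_1$ we have

$$
1\le R(j)\le\Big(1+\frac{2r}{j_0-d}\Big)^d\le\exp\Big(\frac{14K^{3/2}}{\sqrt m\log(1/p)}\Big).\tag{4}
$$

The right side is at most $\varepsilon^{-1/4}$. With $\gamma=8\varepsilon$, define

$$\Lambda_0=\gamma(R-1),\qquad\Lambda_1=\gamma R.$$

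Both take values in $[0,0.05]$, and both $\Lambda_0/R$ and $\Lambda_1/R$ are nondecreasing. Lemma 3(a) gives sets $B_0,B_1$ imitating functions $\varphi_0$ and $\varphi_1=e^{-8\varepsilon}\varphi_0$. The means $z_b=\mathbb E_{P_p}\varphi_b$ are at least $0.9$.

*Case B: $\alpha=e^{-\Delta}\le1/100$ and $\varepsilon=10^{-3}$.* For $b\in\{0,1\}$, define

$$\Lambda_b(j)=-\log\big(1-2^{-1-b}(1-\sigma)^{j-j_0}\big)\le\log2.$$

Because $-\log(1-u)/u$ increases with $u$, Lemma 3(b) applies. It gives sets $B_b$ imitating $\varphi_b(x)=2^{-1-b}(1-\sigma)^{|x|-j_0}\mathbb 1_{\mathcal W}(x)$. On $\mathcal W$,

$$(1-\sigma)^{|x|-j_0}\ge e^{-4\sigma r}\ge e^{-21K^{3/2}/\sqrt m}\ge\sqrt\alpha,$$

so $z_b\ge\sqrt\alpha/5\ge2\alpha$.

*The mass problem.* In both cases $\varphi_0/z_0=\varphi_1/z_1$ and $z_0/z_1\ge e^{8\varepsilon}$. Moreover, $z_b\ge e^{-\Delta}$ and $\varepsilon\ge e^{-2\Delta}$. By Lemma 2(a),

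$$\Pr\big(|P_p(B_b)/z_b-1|>\varepsilon\big)\le12e^{6\Delta-K}\le0.01.$$

Outside this event, $P_p(B_b)\ge\alpha$, and a correct estimate is within a factor $e^{3\varepsilon}$ of $z_b$. Such an estimate identifies $b$. A valid estimator therefore identifies $b$ with probability at least $2/3-0.01$ under each hypothesis. The two sample laws must then be at total variation distance more than $0.3$.

If $N\le e^{K/4}$, however, Lemma 2(b) places both laws within $2\cdot101^2e^{2\Delta-K/2}+0.01\le0.02$ of the same law. This is a contradiction.

*The marginal problem.* Under hypothesis $b$, add an independent bit $x_0$ with odds $\lambda_b=z_1/z_b\in[1/2,1]$. Truncate to the monotone set

$$B_b'=\{x_0=0\}\cup\{x_0=1,\ x\in B_b\}.$$

Its conditional mass is $P_p(B_b)$ given $x_0=1$, and at least $1/2$ given that any other bit equals one. Definition 2 therefore applies with probability at least $0.99$.

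The set $B_b'$ imitates, with the same error, the function equal to $1$ at $(0,x)$ and to $\varphi_b(x)$ at $(1,x)$. This function has mean at least $1/2$. In the ideal model, accepted points have probabilities proportional to $P_p(x)$ at $(0,x)$, and to $\lambda_b\varphi_b(x)P_p(x)=\varphi_1(x)P_p(x)$ at $(1,x)$. This law does not depend on $b$. A correct estimate gives $\lambda_b$ within a factor $e^{3\varepsilon}$ and so identifies $b$. The same contradiction follows. ∎

For Remark 1, use the construction of Case A with $p=1/2$, $\gamma=3$ and $K=cn^{1/3}$. For small $c$, (4) gives $R\le1.01$. The intensities are now at most $3.03$, which multiplies the error in Lemma 3 by at most that factor. For large $n$, we have $z_0\ge0.96$ and $0.04\le z_1\le0.05$, and Lemma 2 applies as above.

### A.2 Proof of Lemma 1

*The coupling.* Fix a coordinate $i$. Take independent bits $b_1,\dots,b_k$ with odds $o_j=P_i(j)/\sum_{v<j}P_i(v)$. Let $X_i$ be the largest $j$ with $b_j=1$, or $0$ if there is none. Then

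$$\frac{\Pr(X_i\le j-1)}{\Pr(X_i\le j)}=\frac1{1+o_j}=\frac{\sum_{v<j}P_i(v)}{\sum_{v\le j}P_i(v)},$$

so $X_i\sim P_i$. The corresponding odds for $P_i^\eta$ satisfy $o_j'\le e^{-\eta}o_j$. By independently switching ones to zeros, we obtain bits $b_j'\le b_j$ with odds $o_j'$. They define $Y_i\sim P_i^\eta$ with $Y_i\le X_i$.

*Part (a).* If $Y\notin S$ and $S$ is monotone, then $X\notin S$.

*Part (b).* For nested bits with means $p'\le p$, the correlation is $\sqrt{p'(1-p)/(p(1-p'))}$. The correlation of $b_j$ and $b_j'$ is thus $\sqrt{o_j'/o_j}\le\rho:=e^{-\eta/2}$.

Expand a centered function $f(X_i)$ in products of the standardized bits $b_j$. Conditioning on $b'$ maps each product to the corresponding product of standardized $b_j'$, multiplied by the correlations. Conditioning further on $Y_i$ is a contraction. Therefore $\|\mathbb E[f(X_i)\mid Y_i]\|_2\le\rho\|f\|_2$. Equivalently, the operator from $L^2(P_i)$ to $L^2(P_i^\eta)$ with kernel $\kappa_i$ has norm at most $\rho$.

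The kernel of $T$ is $\prod_i(1+\kappa_i)$. Hence $T=\sum_AT^A$ and $T_L=\sum_{|A|\le L}T^A$, where

$$T^Af(y)=\mathbb E_{X\sim P}\Big[f(X)\prod_{i\in A}\kappa_i(X_i,y_i)\Big].\tag{5}$$

Each $\kappa_i$ has mean zero in either argument. So $T^Af$ depends only on the component $f_A$ of the orthogonal Hoeffding decomposition of $f$, and the functions $T^Af$ are orthogonal in $L^2(P^\eta)$. As a tensor product, $T^A$ has norm at most $\rho^{|A|}$. It follows that

$$\|Tf-T_Lf\|^2\le\sum_{|A|>L}\rho^{2|A|}\|f_A\|^2\le\rho^{2L}\|f\|^2.$$

*Part (c).* Let $\psi(t)=\log\mathbb E_Pe^{-t|X|}$. For $0\le t\le2\eta$, we have $P_i^t/P_i\le e^{tk}\le e^2$. Hence $\psi''(t)=\sum_i\operatorname{Var}_{P_i^t}X_i\le e^2V$, and

$$\log\mathbb E_PW^2=\psi(2\eta)-2\psi(\eta)+\psi(0)\le8\eta^2V.\qquad∎$$

### A.3 Proof of Theorem 2

*Overview of proof.* Monotonicity shows that no test function overestimates $\theta$. Lemma 1 supplies one that nearly attains it. The regularization absorbs the sampling error.

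We treat the general case $Q=sP/Z$, where $Z=\mathbb E_Ps\le1$. Fix $i$. Apply Lemma 1 to the law $P_{-i}$ of the other coordinates, and write $\|\cdot\|$ for the norm of $L^2(P_{-i}^\eta)$. Let $s_v$ be the section of $s$ at $x_i=v$. Then $s_v\le s_0$, and $S_v=\{s_v=1\}$ is monotone with $P_{-i}(S_v)\ge\alpha$.

*Population quantities.* The algorithm is unchanged when $w$ is multiplied by a constant. In the analysis we may therefore take $w=ZW$, where $W=P_{-i}^\eta/P_{-i}$. Let $M_v=\mathbb E\widehat M_v$ and $t=\mathbb E\widehat t$. For $g=q^\top\Phi$,

$$q^\top M_vq=P_i(v)\,\|g\sqrt{s_v}\|^2,\qquad t=\sum_vP_i(v)\,\mathbb E_{P_{-i}^\eta}s_v.\tag{6}$$

The coupling gives $P_{-i}^\eta(S_v)\ge P_{-i}(S_v)$, so $\alpha\le t\le1$.

*Sampling error.* By Lemma 1(c), $\mathbb E_Qw^2\le e^{8\eta^2V}$. The entries of $\Phi$ are zeros and ones, so

$$\mathbb E\|\widehat M_v-M_v\|_F^2\le D^2e^{8\eta^2V}/N,\qquad\mathbb E(\widehat t-t)^2\le e^{8\eta^2V}/N.$$

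Let $\zeta=\alpha\beta\tau/2$, and suppose that $N\ge100\,n(k+2)D^2e^{8\eta^2V}/\zeta^2$. By (2), the stated sample size satisfies this. By Markov's inequality and a union bound, with probability at least $0.99$,

$$\|\widehat M_v-M_v\|_F\le\zeta\quad\text{and}\quad|\widehat t-t|\le\zeta\qquad\text{for all }i,v.$$

We work on this event, where $\alpha/2\le\widehat t\le2$. Fix $v\ge1$, and let $\theta=P_i(v)/P_i(0)$.

*Upper bound on $\widehat\theta_v$.* By (6) and $s_v\le s_0$, we have $M_v\preceq\theta M_0$. Since $(1+1/\theta)\zeta\le\zeta/\beta\le\tau\widehat t$,

$$\widehat M_v\preceq\theta\widehat M_0+(1+\theta)\zeta I\preceq\theta(\widehat M_0+\tau\widehat t\,I).$$

Thus $\widehat\theta_v\le\theta$.

*Lower bound on $\widehat\theta_v$.* Let $u=T\mathbb 1_{S_v}$ and $g=T_L\mathbb 1_{S_v}$. By Lemma 1(a), $u$ vanishes outside $S_v$, so $u\sqrt{s_v}=u$. Also $\|u\|\ge\mathbb E_{P_{-i}^\eta}u=P_{-i}(S_v)\ge\alpha$. Lemma 1(b) and (2) then give $\|g-u\|\le\delta\|u\|$. Consequently,

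$$\|g\sqrt{s_v}\|\ge(1-\delta)\|u\|,\qquad\|g\sqrt{s_0}\|\le(1+\delta)\|u\|.$$

For each $y_j$, the function $1+\kappa_j(\cdot,y_j)$ is nonnegative with mean one under $P_j$. Hence $\mathbb E_{P_j}|\kappa_j(X_j,y_j)|\le2$. By (5), $T^A\mathbb 1_{S_v}$ is a function of $y_A$ bounded by $2^{|A|}$. Using its values as coefficients, we can write $g=q^\top\Phi$ with $\|q\|_2^2\le4^LD$. The choice of $\tau$ gives

$$(\zeta+2\tau)\|q\|_2^2\le\delta\alpha^2\beta\le\delta\beta\|u\|^2.$$

Substituting this $q$ into the definition of $\widehat\theta_v$ and using (6),

$$\widehat\theta_v\ge\theta\,\frac{(1-\delta)^2-\delta}{(1+\delta)^2+\delta}\ge(1-7\delta)\,\theta=(1-\varepsilon/2)\,\theta.$$

After normalization, $1-\varepsilon/2\le\widehat P_i(v)/P_i(v)\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$. Finally, the algorithm solves $nk$ eigenvalue problems of dimension at most $D\le N$, so it runs in time polynomial in $N$. ∎

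### A.4 Proof of Theorem 3

Apply Lemma 1 to $P'$, and note that $\operatorname{Var}_{P'}|X|\le(1+\delta)V\le2V$. Let $\mu=(P')^\eta$, and let $F=Q/P'$. Then $\mathbb E_{P'}F=1$, the function $F$ vanishes outside $S$, and $|ZF-1|\le\delta$ on $S$.

*Bias.* By the definition of $W$, we have $\mathbb EU=\langle T_LF,F\rangle_\mu$. Under the coupling, $F(X)>0$ implies $Y\in S$. Hence

$$\big|Z\langle TF,F\rangle_\mu-1\big|=\big|\mathbb E\big[F(X)(ZF(Y)-1)\big]\big|\le\delta.$$

Since $0\le F\le(1+\delta)/Z$, Lemma 1(b) and (2) give

$$Z\,\big|\langle(T-T_L)F,F\rangle_\mu\big|\le\alpha\delta(1+\delta)^2/Z\le2\delta.$$

Therefore $|Z\,\mathbb EU-1|\le3\delta$.

*Variance.* Let $\pi_i(a,b)$ denote the joint law of the $i$-th coordinate pair. Since $\pi_i(a,b)\le P_i'(a)$,

$$\mathbb E_{P_i'}\kappa_i(X_i,b)^2\le\sum_a\frac{\pi_i(a,b)^2}{P_i'(a)\mu_i(b)^2}\le\frac1{\mu_i(b)}.$$

The terms of $h_L(\cdot,y)$ are orthogonal under $P'$, so

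$$\mathbb E_{P'}h_L(X,y)^2\le\sum_{|A|\le L}\prod_{i\in A}\frac1{\mu_i(y_i)}.$$

Next, $W^2P'=(\mathbb E_{P'}W^2)\,\mu^\eta$, and $\sum_b\mu_i^\eta(b)/\mu_i(b)\le(k+1)e^{\eta k}\le6k$. Together with Lemma 1(c), this yields

$$\mathbb E_{P'\otimes P'}\big[h_L(X,Y)^2W(Y)^2\big]\le e^{16\eta^2V}\sum_{j\le L}\binom nj(6k)^j\le e^{16\eta^2V}D.$$

Because $Q\le(1+\delta)P'/Z$, we obtain $\operatorname{Var}(ZU)\le2e^{16\eta^2V}D/N$. By (2), the stated sample size is at least $200\,e^{16\eta^2V}D/\delta^2$. Chebyshev's inequality then gives $|ZU-1|\le4\delta$ with probability at least $0.99$. Since $4\delta=2\varepsilon/7$, this implies $|\widehat Z/Z-1|\le\varepsilon$. ∎
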